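# The Memory and Communication Cost of One-Sided Subspace Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The column space of a wide low-rank matrix $A^\star\in\mathbb R^{d_1\times d_2}$ can be estimated from $N$ noisy entries that are far too few to recover the matrix. The answer consists of $O(d_1)$ numbers, so one might hope to obtain it with a comparable amount of memory or communication. We prove that this is impossible when the data are stored by rows.

Fix the rank, incoherence and condition number. Suppose that the noise is Gaussian and that the quadratic noise term $\mathcal E$ in the bound of Cai, Li, Chi, Poor and Chen dominates its other stochastic terms by a polylogarithmic margin. Up to logarithmic factors, any algorithm making $L$ passes over the rows with $M$ bits of memory has worst-case error at least
$$\min\Big\{1,\ \mathcal E\sqrt{1+\min\{N,d_2\}/(ML)}\Big\}.$$
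We also give a lower bound at every communication budget when the rows are divided evenly among any number of interacting machines. A sparsified power method matches both bounds up to logarithms, provided that the budget slightly exceeds the output size and, for streams with densely sampled columns, that logarithmically many passes are allowed. For sparsely sampled columns, we show that the obstruction persists without noise near the threshold $N\asymp\sqrt{d_1d_2}$.

**Keywords:** subspace estimation, missing data, multi-pass streaming, communication complexity, minimax lower bound

## 1 Introduction

Let $A^\star\in\mathbb R^{d_1\times d_2}$ have low rank, with $d_1\le d_2$ and nonzero singular values of order $\sigma^\star$. We observe
$$A_{ij}=A^\star_{ij}+\sigma g_{ij},\qquad (i,j)\in\Omega, \tag{1}$$
where the $g_{ij}$ are independent standard Gaussians and $\Omega$ contains each position independently with probability $p$.

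Cai, Li, Chi, Poor and Chen [CLC+21] showed that the diagonal-deleted Gram matrix reveals the column space of $A^\star$ even when $A^\star$ cannot be estimated. Under large noise, the leading stochastic term of their bound is, up to logarithms,
$$\mathcal E:=\frac{\sigma^2}{\sigma^{\star2}}\frac{\sqrt{d_1d_2}}{p}.$$
They proved this term minimax optimal and closed by proposing an extension to distributed settings. We determine how far their guarantee extends when the data cannot be held in one place.

**Motivating settings.** The Gram matrix pairs entries from different rows of the same column. Such pairs are hard to bring together in two common situations.

- *Streams.* A large bipartite graph or rating matrix is read from disk one row at a time.
- *Split features.* Several institutions measure different features of the same individuals, with most measurements missing.

**Contributions.** Write $N=pd_1d_2$. The first two statements below hold up to logarithms, under the large-noise condition of Assumption 1. Their optimality claims use the budget conditions of Theorem 1.

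1. With $L$ passes and $M$ bits, the optimal squared error is $\mathcal E^2(1+\min\{N,d_2\}/(ML))$, capped at one. Thus, when $N\le d_2$ and $\mathcal E$ is small, attaining the rate of [CLC+21] in a few passes takes as much memory as storing the sample.
2. With $m$ machines, attaining a small error $\mathcal E$ costs $\min\{N,md_2\}$ bits, whatever the number of rounds. We find the whole trade-off. It has a plateau on which additional communication does not improve the rate.
3. If $N\le d_2/2$ and $N$ exceeds $\sqrt{d_1d_2}$ by only a polylogarithmic factor, then $ML$ must be nearly $N$ even without noise.

The main new tool is a recursive decomposition of the law of a column. It reduces a multi-pass stream to a tree of two-party problems at only logarithmic loss.

**Paper organization.** Sections 2 and 3 give the model and results. Section 4 applies them to community recovery, and Section 5 reviews related work. Section 6 proves the lower bounds, and Section 7 lists open questions. The appendices contain the remaining proofs.

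## 2 Problem formulation

### 2.1 Models

**Low-rank matrix.** Fix constants $r\ge1$, $\kappa\ge1$ and $\mu\ge16r$. Let $\mathcal M$ consist of the rank-$r$ matrices $A^\star=U^\star\Sigma^\star V^{\star\top}$ whose nonzero singular values lie in $[\sigma^\star,\kappa\sigma^\star]$ and which obey the incoherence conditions of [CLC+21]:
$$d_1d_2\|A^\star\|_\infty^2\le\mu\|A^\star\|_{\rm F}^2,\qquad \|U^\star\|_{2,\infty}^2\le\frac{\mu r}{d_1},\qquad \|V^\star\|_{2,\infty}^2\le\frac{\mu r}{d_2}.$$
We assume that $d:=d_2\ge d_1$ and that $d_1$ exceeds a large constant. The model parameters are known.

**Sampling and noise.** Define
$$k:=pd_1,\qquad s:=\frac{\sigma^{\star2}}{\sigma^2d_1d_2},\qquad N_m:=\min\{N,md_2\}.$$
Here $k$ is the mean number of observations per column and $s$ is the signal-to-noise ratio of one entry. In this notation, $\mathcal E=1/(ps\sqrt{d_1d_2})$.

**Assumption 1 (Large noise).** For a sufficiently small constant $c_0>0$, we have $s(1+k)\le c_0/\log^3d$.

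Up to logarithms, the four stochastic terms in [CLC+21, Theorem 1] are $s\mathcal E$, $s\sqrt k\,\mathcal E$, $\mathcal E$ and $\sqrt{ks}\,\mathcal E$. Assumption 1 therefore says that the third dominates, with a logarithmic margin.

**Streaming algorithms.** The rows are read in a fixed order, $L$ times. After each row, an $M$-bit state is replaced by an arbitrary function of the state and that row's observations. This function may depend on the row and the pass. The estimate is a function of the final state.

**Distributed protocols.** Each of $m\ge2$ machines holds $h=d_1/m$ consecutive rows. The machines write at most $B$ bits in total on a public board, whose contents determine who writes next. The estimate is a function of the board.

In both models, computation and access to a shared random string are free.

**Goal.** The loss of an orthonormal estimate $\widehat U\in\mathbb R^{d_1\times r}$ is $\|\widehat U\widehat U^\top-U^\star U^{\star\top}\|$. The risks $\mathcal R_{\rm str}(M,L)$ and $\mathcal R_{\rm dis}(B)$ are the infima of those $\varepsilon$ for which some procedure has loss at most $\varepsilon$ with probability at least $3/4$, for every $A^\star\in\mathcal M$.

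### 2.2 Notation

The norms $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, largest absolute entry and largest row norm. Constants $c,C$, and those hidden in $\lesssim$, may depend on $r,\mu,\kappa$. We write $\mathsf I$ for mutual information and $\mathsf{KL}$ for relative entropy, both in nats. The symbol $\varnothing$ denotes a part of a column in which nothing is observed.

## 3 Main results

The two rates are
$$\psi_{\rm str}(S):=\min\Big\{1,\ \mathcal E^2+\frac{\mathcal E^2N_1}{S}\Big\},$$
$$\psi_{\rm dis}(B):=\min\Big\{1,\ \mathcal E^2+\min\Big\{\frac{\mathcal E^2N_m}{B},\ \mathcal E\sqrt m+\frac{\mathcal E^2N_m}{hB}\Big\}\Big\}.$$

### 3.1 Algorithm: a sparsified power method

Let $I_l$ be the rows of machine $l$. For streaming, take $m=1$. We split the data into $O(\log d)$ independent unbiased copies of $A^\star$, as described in Appendix C. Each use of $\widehat A$ or $\widehat A'$ below takes a fresh copy.

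> **Algorithm 1.** Input: a rate $\rho\in(0,1]$ and $T\asymp\log d$.
>
> 1. Let $P$ be either the identity or $\mathrm{diag}(P_1,\dots,P_m)$, where $P_l$ projects onto the top $\min\{r,h\}$ left singular vectors of $\widehat A_{I_l,:}\widehat A_{I_l,:}'^{\top}$.
> 2. Draw a uniformly random orthonormal $r$-frame $U$ in the range of $P$.
> 3. Repeat $T$ times. Draw independent $\xi_{lj}\sim\mathrm{Bernoulli}(\rho)$ and set $Z_{j,:}=\rho^{-1}\sum_l\xi_{lj}\widehat A_{I_l,j}^\top U_{I_l,:}$. Replace $U$ by an orthonormal basis of the columns of $Y=P\widehat A'Z$.
> 4. Output $U$.

### 3.2 Theoretical guarantees

**Theorem 1.** *Suppose that $s(1+k)\le2$.*

*(a) If $M\ge Cd_1\log^2d$, and either $L\ge C\log d$ or $k\le1$, then $\mathcal R_{\rm str}^2(M,L)\lesssim\psi_{\rm str}(ML)\log^Cd$.*

*(b) If $B\ge Cd_1\log^2d$, then $\mathcal R_{\rm dis}^2(B)\lesssim\psi_{\rm dis}(B)\log^Cd$.*

### 3.3 Minimax lower bounds

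Our main results show that neither rate can be improved.

**Theorem 2 (Memory).** *Under Assumption 1, for all $M,L\ge1$,*
$$\mathcal R_{\rm str}^2(M,L)\gtrsim\psi_{\rm str}(ML\log^7d).$$

For $k\le1$, consistent estimation therefore requires
$$N\cdot M\cdot L\gtrsim\frac{d_1d_2}{s^2\log^7d}.$$
Without a memory limit, the requirement is $N^2\gtrsim d_1d_2/s^2$. In effect, the memory limit replaces one factor of $N$ by $ML$.

The storage order matters. If columns arrive one at a time, Algorithm 1 with $\rho=1$ attains error $\mathcal E$, up to logarithms, using $O(d_1\log d)$ bits and $O(\log d)$ passes. Transposing the storage order can thus raise the required memory from about $d_1$ to about $\min\{N,d_2\}$.

**Theorem 3 (Communication).** *Under Assumption 1, for every $m\ge2$ dividing $d_1$ and every $B\ge1$,*
$$\mathcal R_{\rm dis}^2(B)\gtrsim\psi_{\rm dis}(B\log^4d).$$

Suppose that $\mathcal E\sqrt m\le1$, and put $B_0=\mathcal EN_m/\sqrt m$. The rate then has four regimes.

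| Budget | Order of $\psi_{\rm dis}(B)$ |
|---|---|
| $B\le B_0/h$ | $\min\{1,\mathcal E^2N_m/(hB)\}$ |
| $B_0/h\le B\le B_0$ | $\mathcal E\sqrt m$ |
| $B_0\le B\le N_m$ | $\mathcal E^2N_m/B$ |
| $B\ge N_m$ | $\mathcal E^2$ |

On the plateau, the machines have enough bits to align their local estimates but too few to improve them. For two machines, the error there is the square root of the centralized error.

The next theorem does not need Assumption 1.

**Theorem 4 (Any noise level).** *Let $\sigma\ge0$ be arbitrary and $k\le1/2$. There is a constant $c>0$ with the following properties.*

*(a) If $N^2\le c\,md_1d_2$ and $NB\le c\,d_1d_2$, then $\mathcal R_{\rm dis}(B)\ge1/10$.*

*(b) If $N=t\sqrt{d_1d_2}$ with $1\le t\le c\sqrt{d_1}$, and $ML\le c\sqrt{d_1d_2}/t^3$, then $\mathcal R_{\rm str}(M,L)\ge1/10$.*

**Comparison with prior results.**

- Rahmani, Yassaee and Aref [RYA25] obtain nearly tight bounds for covariance estimation with split features, including an interactive case. Their data are fully observed and their covariance is unstructured. Their bounds do not give the rates for a low-rank signal or for missing entries.
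- Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] solve interactive estimation of one correlation between two parties. Liu [Liu23] treats sparse Bernoulli pairs. These are the closest technical precedents, and Lemma 3 below is a version of their inequalities for general alphabets and unequal parties. Neither work treats many machines or streams.
- The usual reduction from streaming to communication, used for instance in [DS18, DH24], cuts the stream into $m$ blocks and takes $B=mML$. Since Theorem 3 is tight, this reduction cannot yield Theorem 2. For $k\le1$ and constant error, it loses a factor of about $\min\{\mathcal E^{-2},d_1\}$.

## 4 A consequence for bipartite community recovery

Give the vertices of two sets $\mathcal U,\mathcal V$, of sizes $n_u,n_v$, independent uniform binary labels. Join each pair in $\mathcal U\times\mathcal V$ independently, with probability $q_{\rm in}$ if the labels agree and $q_{\rm out}$ otherwise. Put $n=n_u+n_v$ and, for constants $a>b\ge0$, take
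$$q_{\rm in}=\frac{a\log n}{\sqrt{n_un_v}},\qquad q_{\rm out}=\frac{b\log n}{\sqrt{n_un_v}}.$$
For balanced labels and large $(a-b)^2/a$, this is the regime in which [CLC+21] recovers the labels of $\mathcal U$ exactly.

**Corollary 1.** *Let $n$ be large and $\log^3n\le n_u\le n_v/\log^3n$. Suppose that an $L$-pass, $M$-bit algorithm reads the adjacency lists of $\mathcal U$ and, with probability at least $3/4$, labels $99\%$ of $\mathcal U$ correctly up to a global swap. Then $ML\ge c_{a,b}\sqrt{n_un_v}/\log^3n$.*

This is within a factor $O(\log^4n)$ of the expected number of edges.

## 5 Further related work

Later work on unbalanced subspace estimation addresses diagonal bias and conditioning [ZCW22, ZC25], removes logarithms from the sampling threshold [SZ24], and handles extremely sparse observations [CLV23, ZZNL26]. These results place no limit on memory or communication.

Streaming PCA with whole samples is studied in [MCJ13, HP14], and our upper bound follows the noisy power method analysis of [HP14]. Worst-case distributed low-rank approximation is treated in [BWZ16]. Trade-offs between memory and samples are known for correlation detection [DS18], distribution testing [DGKR19], tensor PCA [DH24] and planted structures [GHPS26]. A product law of the same shape as ours appears in [DGKR19], where the useful information also lies in collisions.

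Our proofs use three established tools: the tensorization argument of [LCV17, HLPS19], the cut-and-paste identity of [BJKS04], and a distributed data processing inequality of the type in [BGM+16]. We prove the forms that we need. To our knowledge, the decomposition in Section 6.3 is new.

## 6 Analysis

### 6.1 The hard instance

As in [CLC+21], we combine known strong rows with unknown weak ones. Let $\mathcal W$ be an initial segment of the rows with $d_1/3\le|\mathcal W|\le d_1/2$, and let $\mathcal K$ be its complement. Split $\mathcal W$ into $K$ equal groups. Give each group an independent uniform sign, and let $w_i$ be the sign of row $i$. For $\delta\in(0,1]$, put $u_i=\delta w_i$ on $\mathcal W$ and $u_i=1$ on $\mathcal K$.

From now on $n=\lceil d_2/2\rceil$. Let $v$ have independent uniform signs in its first $n$ coordinates and zeros elsewhere. Define
$$A^\star=\sigma^\star\Big(\frac{uv^\top}{\|u\|_2\sqrt n}+\sum_{t=2}^ru^{(t)}v^{(t)\top}\Big).$$
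The $u^{(t)}$ are fixed unit vectors with disjoint supports in $\mathcal K$, each of size $2\lfloor d_1/(4r)\rfloor$. Their nonzero entries have equal magnitude and sum to zero. The $v^{(t)}$ are normalized indicators of disjoint sets of $\lfloor d_2/(2r)\rfloor$ coordinates beyond the first $n$. All nonzero singular values equal $\sigma^\star$, and the incoherence conditions hold with $\mu=16r$.

Condition on all random coins and on the observations in the last $d_2-n$ columns. The procedure is then deterministic, and given $w$ its input consists of $n$ i.i.d. columns. Let $\Pi$ be the board or the list of end-of-pass states.

### 6.2 Key lemmas

The lemmas are proved in Appendix B.

**Lemma 1.** *Suppose that, after changing the law of the data given $w$ by at most $0.01$ in total variation, every deterministic procedure satisfies $\mathsf I(w;\Pi)\le K/200$. Then the risk is at least $\delta/10$.*

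Now fix $w$ and consider one column, whose hidden sign we also call $v$. For a set $I$ of rows, let $x_I$ be the observations in those rows and $\nu_I$ their law. Define
$$a_I=\mathbb E[v\mid x_I],\qquad F_I=\frac{d\nu_I}{d\bigotimes_{i\in I}\nu_i},\qquad\delta_I=\max_{i\in I}|u_i|,\qquad\chi_I=C_1s(1+p|I|)\log^2d,$$
where $C_1$ is a large constant.

**Lemma 2.**

*(i) Given $v$, the law of $x_I$ is $(1+va_I)\nu_I$. For disjoint sets, $\nu_{I\cup I'}=(1+a_Ia_{I'})\,\nu_I\otimes\nu_{I'}$. Negating $u_I$ leaves $\nu_I$ unchanged. At $x_I=\varnothing$ we have $a_I=0$ and $F_I=1$.*

*(ii) We have $\mathbb Ea_I^2\le p|I|\min\{1,4\delta_I^2s\}$ and $\log\int F_I^2\,d\bigotimes_i\nu_i\le\frac12(\sum_{i\in I}\mathbb Ea_i^2)^2$.*

*(iii) Under Assumption 1, $\max\{a_I^2,|F_I-1|\}\le\delta_I^2\chi_I$ with probability at least $1-d^{-20}$, both under $\nu_I$ and under $\bigotimes_i\nu_i$.*

These two lemmas recover the centralized bound in our class. Take singleton groups. Comparing with the law under which row $i$ is independent of the others gives
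$$\mathsf I(w_i;\text{data}\mid w_{-i})\le n\,\mathbb Ea_i^2\,\mathbb Ea_{[d_1]\setminus\{i\}}^2\le16\delta^2/\mathcal E^2.$$
The sum of the left side over $i$ bounds $\mathsf I(w;\text{data})$, since the signs are independent. Hence
$$\mathcal R_{\rm str},\ \mathcal R_{\rm dis}\gtrsim\min\{1,\mathcal E\}. \tag{2}$$

Next, suppose that two parties hold $X=(x_j)_{j\le n}$ and $Y=(y_j)_{j\le n}$. The pairs $(x_j,y_j)$ are i.i.d. with marginals $\nu,\nu'$ and joint law $(1+G)\,\nu\otimes\nu'$, where $|G|\le1$. The parties run a protocol, possibly with private coins, and send $B_X$ and $B_Y$ bits in expectation. Put
$$J:=\mathsf I(X;Y)-\mathsf I(X;Y\mid\Pi).$$
Let $\mathbb P$ be the true law and $\mathbb P^\perp$ the law with $X,Y$ made independent. Then [HLPS19]
$$\mathsf{KL}(\mathbb P_{X\Pi}\,\|\,\mathbb P^\perp_{X\Pi})\le J. \tag{3}$$
Appendix B.3 includes a proof of this inequality.

**Lemma 3 (Two parties).** *Suppose that $G^2\le\eta^2\mathbf 1\{x\ne\varnothing,\,y\ne\varnothing\}+e(x,y)$, where $e\ge0$ has mean at most $\tau$ under $\nu\otimes\nu'$.*

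*(a) If $|G|\le1/2$, then $J\lesssim\eta^2(B_X+B_Y)+n\tau$.*

*(b) Suppose that $q=\nu(x\ne\varnothing)$ and $q'=\nu'(y\ne\varnothing)$ are at most $1/2$, and that $G\ge-1/2$ whenever $x$ or $y$ is $\varnothing$. Then $J\lesssim\eta^2(q'B_X+qB_Y)+n\tau$.*

Treating all other machines as one party is wasteful when columns are densely sampled. The last lemma avoids this loss.

**Lemma 4 (Many parties).** *Suppose that columns are i.i.d. and that, given a column's uniform sign $v$, the machines' observations are independent with laws $(1+va_l)\nu_l$. Assume that $a_l^2\le\beta$ for all $l$, where $\beta$ is below a small absolute constant.*

*Let $X$ be the data of machine $i$ and $Y$ the remaining data, and put $b=\mathbb E[v\mid y]$. If $a_i^2\le\alpha$, $\mathbb Ea_i^2\le\bar\alpha$ and $\mathbb P(b^2>\gamma)\le\tau$, then every $B$-bit protocol satisfies*
$$J\lesssim\alpha\gamma B_X+\bar\alpha\beta B+n\tau.$$

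### 6.3 Proof of Theorem 2

Take $|\mathcal W|=\lfloor d_1/2\rfloor$ with singleton groups, and fix $w$.

**Step 1: a tree of cuts.** The root $[d_1]$ has children $\mathcal W$ and $\mathcal K$. Make $\mathcal K$ a leaf, and bisect $\mathcal W$ repeatedly into intervals until single rows remain. The depth is $\ell\lesssim\log d$.

Let $Q$ be the product of the laws $\nu_I$ over the leaves. It does not depend on $w$. For a node $I$, let $Q_I$ be the corresponding marginal and put $H_I=d\nu_I/dQ_I$. Then $H_I=1$ at leaves and $H_I=F_I$ for $I\subseteq\mathcal W$. At a node with children $I',I''$,
$$H_I=H_{I'}H_{I''}(1+a_{I'}a_{I''}). \tag{4}$$

**Step 2: truncation.** Write $H$ for the density at the root. By Lemma 2(iii), the event $\{|H-1|\le C\chi_{[d_1]}\}$ fails with probability $O(d^{-20})$ under both $Q$ and $HQ$. Let $\Psi$ equal $H-1$ on this event and zero elsewhere, and put $f=\Psi-\mathbb E_Q\Psi$. Then
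$$|f|\lesssim\chi_{[d_1]},\qquad\mathbb E_Q|1+f-H|\lesssim d^{-20}.$$
Replace the column law by $(1+f)Q$, as Lemma 1 permits. The functions $f_I=\mathbb E_Q[f\mid x_I]$ satisfy the same two bounds, with $H_I$ in place of $H$.

**Step 3: separating the correlation across a cut.** Let $\epsilon=1/(\ell+1)$. At a node $I$ of depth $t$, set $\lambda=\lambda_I=(1-\epsilon)^{-t}\le3$. If $I$ is internal, put $\lambda'=\lambda/(1-\epsilon)$. Expanding the product verifies the identity
$$1+\lambda f_I=(1-\epsilon)(1+\lambda'f_{I'})(1+\lambda'f_{I''})+\epsilon(1+G_I), \tag{5}$$
where
$$G_I=\epsilon^{-1}\big[\lambda(f_I-f_{I'}-f_{I''})-\lambda\lambda'f_{I'}f_{I''}\big].$$
The function $G_I$ integrates to zero in either child's variables. Also $|G_I|\lesssim\chi_{[d_1]}\log d$, so Assumption 1 gives $|G_I|\le1/2$.

Thus (5) is a mixture of two probability densities. Under the first, the children are independent, with slightly stronger internal correlations. Under the second, they are coupled but have exactly the reference marginals $Q_{I'}$ and $Q_{I''}$.

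By Markov's inequality, outside a set of $Q$-probability $O(d^{-10})$, each of $f_I,f_{I'},f_{I''}$ is within $d^{-10}$ of the corresponding $H-1$. Moreover, (4) gives
$$H_I-H_{I'}-H_{I''}+1=(H_{I'}-1)(H_{I''}-1)+H_{I'}H_{I''}a_{I'}a_{I''}.$$
Both terms on the right vanish if either child is unobserved. On the events of Lemma 2(iii), both are $O(\delta\chi_I)$, because at least one child lies in $\mathcal W$. Hence $G_I$ meets the hypothesis of Lemma 3 with
$$\eta\lesssim\delta\chi_I\log d,\qquad\tau\lesssim d^{-10}. \tag{6}$$

**Step 4: a recursion.** Consider a deterministic $L$-pass, $M$-bit algorithm on the rows of $I$ and at most $n$ i.i.d. columns. Take the relative entropy of its end-of-pass states under the column law $(1+\lambda_If_I)Q_I$ with respect to those under $Q_I$. Let $\Phi(I)$ be the supremum of this quantity. We claim that
$$\Phi(I)\le\Phi(I')+\Phi(I'')+C\delta^2\chi_I^2\min\{1,p|I|\}\,ML\log^2d+Cd^{-9}. \tag{7}$$

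By convexity, we may condition on the component of (5) chosen for each column. Let $(X,Y)$ be the two children's data in the coupled columns, and $(X^1,Y^1)$ their data in the other columns. Add to $\Pi$ the states passed from $I'$ to $I''$, which can only increase the divergence. Now $\Pi$ is the transcript of a $2ML$-bit protocol on $(X,Y)$, with independent private coins $X^1,Y^1$.

Write $\mathbb P,\mathbb Q$ for the two experiments. The inputs producing a given transcript form a rectangle. Averaging its two indicators over $X^1$ and $Y^1$ gives
$$\mathbb P(\pi\mid X,Y)=\alpha_\pi(X)\beta_\pi(Y),\qquad\mathbb Q(\pi\mid X,Y)=\alpha^0_\pi(X)\beta^0_\pi(Y).$$
Since $\mathbb Q_{XY}=\mathbb P_X\otimes\mathbb P_Y$, the chain rule yields
$$\mathsf{KL}(\mathbb P_{XY\Pi}\|\mathbb Q_{XY\Pi})=\mathsf I(X;Y)+\mathbb E\log\frac{\alpha_\Pi(X)}{\alpha^0_\Pi(X)}+\mathbb E\log\frac{\beta_\Pi(Y)}{\beta^0_\Pi(Y)}.$$
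The conditional law $\mathbb Q_{XY\mid\Pi}$ is a product. Applying the chain rule in the other order, the left side is therefore at least $\mathsf{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)+\mathsf I(X;Y\mid\Pi)$. It follows that
$$\mathsf{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)\le J+\mathbb E\log\frac{\alpha_\Pi(X)}{\alpha^0_\Pi(X)}+\mathbb E\log\frac{\beta_\Pi(Y)}{\beta^0_\Pi(Y)}.$$

To bound the first expectation, condition on $(X,Y,Y^1)$, which is independent of $X^1$. What remains is an $L$-pass, $M$-bit algorithm on $X^1$, since the action of $I''$ is a fixed map between passes. Its end-of-pass states determine $\Pi$. The conditional expectation is the divergence between the transcript laws for the column laws $(1+\lambda'f_{I'})Q_{I'}$ and $Q_{I'}$. It is therefore at most $\Phi(I')$. Likewise, the second expectation is at most $\Phi(I'')$.

Finally, bound $J$ using (6), with Lemma 3(b) if $p|I|\le1/2$ and Lemma 3(a) otherwise. This proves (7).

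**Step 5: summing over the tree.** At a leaf, $\Phi(I)\le n\,\mathbb E_Q(\lambda_If_I)^2\lesssim d^{-19}$. At an internal node,
$$\chi_I^2\min\{1,p|I|\}\lesssim s^2(1+k)\,p|I|\log^4d.$$
The numbers $p|I|$ sum to at most $k$ on each level. Since $Q$ does not depend on $w$,
$$\mathsf I(w;\Pi)\le\max_w\Phi([d_1])\lesssim\delta^2s^2k(1+k)\,ML\log^7d+d^{-8}.$$
We have $s^2k(1+k)\asymp d_1/(\mathcal E^2N_1)$. Lemma 1 thus applies with $\delta^2=c\min\{1,\mathcal E^2N_1/(ML\log^7d)\}$. Together with (2), this proves the theorem. ∎

### 6.4 Proof of Theorem 3

Let $\mathcal W$ consist of the rows of the first $\lfloor m/2\rfloor$ machines. Given $w$, let $J_l$ be the quantity $J$ for such a machine $l$ against the rest. Let $B_l$ be the expected number of bits it writes, so that $\sum_lB_l\le B$. Put $\beta=\chi_{I_1}$, $\alpha=\delta^2\beta$ and $\gamma=\chi_{[d_1]}$.

If $k\le1/2$, apply Lemma 3(b) with $G=a_{I_l}a_{I_l^c}$, $\eta^2=\alpha\gamma$, $q\le ph$, $q'\le k$ and $\tau=2d^{-20}$.

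If $k>1/2$, first condition each machine's part of each column on the event $a_{I_l}^2\le\delta_{I_l}^2\beta$. This event has the same probability under both signs of $v$. Conditioning therefore preserves conditional independence and the posterior functions $a$, and it does not increase $\mathbb Ea_{I_l}^2$. It changes the data law by at most $d^{-18}$ in total variation. Now apply Lemma 4 with $\bar\alpha=4\delta^2phs$ and $\tau=2d^{-20}$.

In both cases,
$$\sum_lJ_l\lesssim\delta^2s^2k(1+ph)B\log^4d+d^{-18}\asymp\frac{d_1\delta^2}{\Gamma}+d^{-18},\qquad\Gamma:=\frac{\mathcal E^2N_m}{B\log^4d}. \tag{8}$$

**One sign per machine.** Take the groups to be the machines, so $K\asymp m$. A machine's marginal law does not depend on its sign. By (3), the information in $\Pi$ about that sign, given the other signs, is at most $\mathbb E_wJ_l$. Hence $\mathsf I(w;\Pi)\le\sum_l\mathbb E_wJ_l$. By (8), Lemma 1 applies with $\delta^2=c\min\{1,\Gamma/h\}$.

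**One sign per row.** Take singleton groups, so $K\asymp d_1$. For machine $l$, use the reference experiment in which its columns have law $\bigotimes_{i\in I_l}\nu_i$, independently of the other machines. This experiment does not depend on $w_{I_l}$. The chain rule and (3) give
$$\mathsf I(w;\Pi)\le\sum_l\mathbb E_w\Big[n\,\mathsf{KL}\Big(\nu_{I_l}\Big\|\bigotimes_{i\in I_l}\nu_i\Big)+J_l\Big]. \tag{9}$$
By Jensen's inequality and Lemma 2(ii), each divergence is $O((\delta^2phs)^2)$. The conditioning above multiplies the density by at most $(1-d^{-20})^{-1}$, which adds $O(d^{-20})$. Since $hd_2p^2s^2=1/(m\mathcal E^2)$,
$$\mathsf I(w;\Pi)\lesssim d_1\Big(\frac{\delta^4}{m\mathcal E^2}+\frac{\delta^2}{\Gamma}\Big)+d^{-18}.$$
Lemma 1 applies with $\delta^2=c\min\{1,\Gamma,\mathcal E\sqrt m\}$.

Combine these two bounds with (2), using $\min\{\Gamma,\mathcal E\sqrt m+\Gamma/h\}\le\min\{\Gamma,\mathcal E\sqrt m\}+\Gamma/h$. ∎

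### 6.5 Proof of Theorem 4

A procedure can add its own noise, so assume $\sigma=0$. Take $\delta=1$ and singleton groups. We allow any partition into machines with at most $h$ rows each. Inequality (9), summed over all machines, still holds.

Lemma 2(ii) bounds each divergence in (9) by $(p|I_l|)^2/2$. Lemma 3(b), with $\eta=1$ and $\tau=0$, gives $J_l\lesssim kB_l+p|I_l|B$. Therefore
$$\mathsf I(w;\Pi)\lesssim d_1\,(p^2hd_2+pB). \tag{10}$$
Part (a) follows from Lemma 1.

For (b), cut the stream into blocks of at most $h=\lfloor c_1d_1/t^2\rfloor$ rows, where $c_1$ is a small constant. Posting the state after each block costs $B\lesssim t^2ML/c_1$ bits. The right side of (10) is then $O(d_1(c_1+c/c_1))$. Taking $c\le c_1^2$ ensures $h\ge1$ and completes the proof. ∎

## 7 Discussion

Under Assumption 1, the accuracy established in [CLC+21] requires storing or communicating about one number per observed column, when the data are arranged by rows and few passes are allowed.

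Several questions remain open. We have not determined the rates under small noise or for entries arriving in random order. Without noise, Theorem 4(b) gives a lower bound of order $\sqrt{d_1d_2}/t^3$. Adding noise and applying Theorem 1 uses about $d_1+\sqrt{d_1d_2}/t$ bits, so a gap remains for large $t$. Our lower bounds pass to the $\ell_{2,\infty}$ loss after division by $\sqrt{d_1}$, but we have not proved matching upper bounds in that norm.

## A Proof of Corollary 1

Regard the labels as sign vectors $u,v$, and sample $uv^\top$ without noise at rate $p=q_{\rm in}+q_{\rm out}$. Turn an observed $+1$ into an edge with probability $q_{\rm in}/p$, and an observed $-1$ into an edge with probability $q_{\rm out}/p$. This produces the block model, one row at a time.

Reveal the labels on $\mathcal K$. The proof of (10) holds for any fixed signs on $\mathcal K$ and with all $d_2$ columns active. The conditions on $k$ and $t$ in Theorem 4(b) hold with $t=(a+b)\log(n_u+n_v)$. So $\mathsf I(w;\Pi)\le K/200$ whenever $ML$ is below the stated bound.

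A successful algorithm, aligned by majority vote on $\mathcal K$, mislabels an expected fraction at most $0.25+0.03$ of $\mathcal W$. This contradicts (11) below. ∎

## B Proofs for key lemmas

### B.1 Proof of Lemma 1

The informations in $\Pi$ about the individual group signs sum to at most $\mathsf I(w;\Pi)$. By the inequalities of Pinsker and Jensen, every estimate $\widehat w$ satisfies, under the original law,
$$\mathbb E\,\frac{\#\{i:\widehat w_i\ne w_i\}}{|\mathcal W|}\ge\frac12-\sqrt{\frac{\mathsf I(w;\Pi)}{2K}}-0.01\ge0.44. \tag{11}$$
On the other hand, $U^\star U^{\star\top}\mathbf 1_{\mathcal K}=(|\mathcal K|/\|u\|_2^2)\,u$, and this coefficient is at least $1/2$. Estimate $w$ by the signs of $\widehat U\widehat U^\top\mathbf 1_{\mathcal K}$. If the loss is at most $\delta/10$, at most $d_1/25\le0.12|\mathcal W|$ signs are wrong. Success with probability $3/4$ would make the left side of (11) at most $0.37$. ∎

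### B.2 Proof of Lemma 2

Part (i) follows from Bayes' rule and the symmetry of $v$.

For $\sigma>0$, divide the data by $\sigma$. An observed entry is then $x_i=\theta_iv+g_i$, with $\theta_i^2\le4su_i^2$. Let $\vartheta=\sum\theta_i^2$, summed over the observed rows of $I$. Given the sampling pattern, Pinsker's inequality and comparison with pure noise give
$$\mathbb Ea_I^2\le2\,\mathsf I(v;x_I)\le\vartheta.$$
Also $a_I^2\le\mathbf 1\{x_I\ne\varnothing\}$, including when $\sigma=0$. This proves the first bound in (ii). For the second, $F_I=\mathbb E_v\prod_i(1+va_i)$, so
$$\int F_I^2\,d\bigotimes_i\nu_i=\mathbb E_{v,v'}\prod_i(1+vv'\,\mathbb Ea_i^2)\le\cosh\Big(\sum_i\mathbb Ea_i^2\Big),$$
and $\log\cosh z\le z^2/2$.

For (iii), put $S_1=\sum\theta_ix_i$ and $S_2=\sum\theta_i^2x_i^2$, again over observed rows. Then
$$a_I=\tanh S_1,\qquad e^{-S_2/2}\le F_I=\frac{\cosh S_1}{\prod\cosh(\theta_ix_i)}\le e^{S_1^2/2}.$$
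Under either law, $x_i=\pm\theta_i+g_i$ with signs independent of the noise. Binomial and Gaussian tail bounds show that, with probability at least $1-d^{-20}$,
$$\vartheta\le C\delta_I^2s(1+p|I|)\log d\le1,\qquad S_1^2+S_2\lesssim\vartheta\log d.$$
The claim follows. ∎

### B.3 Reduction to one column

Suppose that $W$ is generated from $(x,y)$ by a kernel that factors into a function of $(W,x)$ times a function of $(W,y)$. Then $x,y$ are independent given $W$ under $\mathbb P^\perp$. Write $D_V=\mathsf{KL}(\mathbb P_V\|\mathbb P_V^\perp)$. Expanding $D_{xyW}=\mathsf I(x;y)$ by the chain rule gives
$$\mathsf I(x;y)-\mathsf I(x;y\mid W)=D_{xW}+D_{yW}-D_W. \tag{12}$$
Applied to $(X,Y,\Pi)$, this proves (3), since $D_{Y\Pi}\ge D_\Pi$.

Let $Z_j=(X_{<j},Y_{>j})$ and $W_j=(\Pi,Z_j)$. Given $Z_j$, the parties' remaining data outside column $j$ are independent. So the kernel from $(x_j,y_j)$ to $W_j$ factors as required. The chain rule also gives $\mathsf I(X;Y\mid\Pi)\ge\sum_j\mathsf I(x_j;y_j\mid W_j)$. Using (12) and bounding $\mathsf{KL}$ by the chi-square divergence, we obtain
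$$J\le\sum_j\Big\{\mathbb E^\perp\big(\mathbb E^\perp[G\mid x_j,W_j]\big)^2+\mathbb E^\perp\big(\mathbb E^\perp[G\mid y_j,W_j]\big)^2\Big\}. \tag{13}$$
In the $j$th term, $\perp$ means that only $x_j$ and $y_j$ are made independent.

Independence of the columns gives $\mathsf I(x_j;W_j\mid y_j)\le\mathsf I(x_j;\Pi\mid X_{<j},Y)$. Summing, and arguing symmetrically for $y_j$,
$$\sum_j\mathsf I(x_j;W_j\mid y_j)\le\mathsf I(X;\Pi\mid Y)\le B_X,\qquad\sum_j\mathsf I(y_j;W_j\mid x_j)\le B_Y. \tag{14}$$

We will also use a *comparison rule*. If one input law is at least half of another, then its mutual information through any fixed channel is at least half as large. This holds because mutual information is nonnegative and concave in the input law.

### B.4 Proof of Lemma 3

Fix $j$, condition on $Z_j$, and drop the index. Let $\phi(x,y)$ be the unit vector with coordinates $\sqrt{\mathbb P(\Pi=\pi\mid x,y)}$. Write $\mathbb E_y$ for integration against $\nu'$.

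Fix $x$ and a vector $z\ge0$ with $z_\pi^2\le2\mathbb E_y\phi_\pi^2$ for all $\pi$. Since $\mathbb E_yG=0$, we have $\mathbb E_yG\phi_\pi^2=\mathbb E_yG(\phi_\pi-z_\pi)(\phi_\pi+z_\pi)$. Cauchy–Schwarz gives
$$\sum_\pi\frac{(\mathbb E_yG\phi_\pi^2)^2}{\mathbb E_y\phi_\pi^2}\le6\,\mathbb E_y\big[G^2\|\phi(x,y)-z\|_2^2\big]. \tag{15}$$
Averaged over $x$ and $Z_j$, the left side is the first term in (13). The second term is symmetric. The error $e$ contributes $O(\tau)$ to each. Below we use $\|\sqrt{P_1}-\sqrt{P_2}\|_2^2\le\mathsf{KL}(P_1\|P_2)$.

(a) Take $z_\pi^2=\mathbb E_y\phi_\pi^2$. By the comparison rule,
$$\mathbb E^\perp\|\phi-z\|_2^2\le\mathsf I^\perp(y;\Pi\mid x)\le2\,\mathsf I(y;\Pi\mid x).$$
Average over $Z_j$ and sum using (14).

(b) Take $z=\phi(x,\varnothing)$, which is allowed because $\nu'(\varnothing)\ge1/2$. Put
$$\Delta_1(x)=\|\phi(x,\varnothing)-\phi(\varnothing,\varnothing)\|_2,\qquad\Delta_2(y)=\|\phi(\varnothing,y)-\phi(\varnothing,\varnothing)\|_2.$$
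Factorization of the kernel gives the cut-and-paste identity
$$\|\phi(x,y)-\phi(\varnothing,\varnothing)\|_2=\|\phi(x,\varnothing)-\phi(\varnothing,y)\|_2.$$
Hence $\|\phi(x,y)-z\|_2\le2\Delta_1+\Delta_2$. The average of (15) over $x$ is therefore
$$O\big(\eta^2(q'\,\mathbb E_\nu\Delta_1^2+q\,\mathbb E_{\nu'}\Delta_2^2)+\tau\big).$$

Given $y=\varnothing$, the law of $x$ is at least $\nu/2$ and has mass at least $1/4$ at $\varnothing$. Let $\bar\phi$ be the square root of the transcript law given $y=\varnothing$. Then
$$\mathsf I(x;\Pi\mid y=\varnothing)\ge\max\big\{\tfrac12\mathbb E_\nu\|\phi(x,\varnothing)-\bar\phi\|_2^2,\ \tfrac14\|\phi(\varnothing,\varnothing)-\bar\phi\|_2^2\big\}.$$
It follows that $\mathbb E_\nu\Delta_1^2\le24\,\mathsf I(x;\Pi\mid y)$, and similarly for $\Delta_2$. Average over $Z_j$ and sum using (14). ∎

### B.5 Proof of Lemma 4

Fix $j$ and abbreviate $a=a_i(x_j)$ and $W=W_j$. Under $\mathbb P^\perp$, let $m_a,m_b$ be the conditional means of $a,b$ given $W$, and let $s_a,s_b$ be their conditional second moments. The $j$th term of (13) equals $\mathbb E^\perp[s_am_b^2+s_bm_a^2]$.

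Let $\Delta=\mathsf{KL}(\mathbb P^\perp_{x_j\mid W}\|\nu_i)$. Pinsker's inequality and the variational formula for relative entropy give
$$m_a^2\le2\alpha\Delta,\qquad s_a\le\alpha\Delta+\alpha\log\mathbb Ee^{a^2/\alpha}\le\alpha\Delta+2\bar\alpha.$$
Also $m_b^2\le s_b\le\gamma+\mathbb P^\perp(b^2>\gamma\mid W)$, and $m_a^2,s_a\le1$. So the $j$th term is at most
$$3\alpha\gamma\,\mathsf I^\perp(x_j;W)+2\bar\alpha\,\mathbb E^\perp m_b^2+2\tau.$$
Independence and the comparison rule give $\mathsf I^\perp(x_j;W)\le\mathsf I^\perp(x_j;W\mid y_j)\le2\mathsf I(x_j;W\mid y_j)$. By (14), it remains to show that $\sum_j\mathbb E^\perp m_b^2\lesssim\beta B$.

Extend $\mathbb P^\perp$ so that $(v_j,y_j)$ has its true law and is independent of $x_j$. Then $m_b=\mathbb E^\perp[v_j\mid W]$. With $Z=(Z_j,v_{-j})$, Pinsker's inequality gives
$$\mathbb E^\perp m_b^2\le2\,\mathsf I^\perp(v_j;\Pi\mid Z).$$

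Given $Z$, the unrevealed data outside column $j$ act as independent private coins for the $m$ machines. Condition on $Z$ and the first $t-1$ bits, and let $o$ be the next speaker's observation in column $j$. By the rectangle property, $v_j\to o\to\Pi_t$ is a Markov chain. Moreover, the posterior log-odds of $v_j$ given $o$ equal a constant plus $2\operatorname{artanh}a_l(o)$, where $l$ is the speaker. They are constant if $l=i$.

These log-odds vary by $O(\sqrt\beta)$. So the posterior probability of $v_j=1$ varies by $O(\sqrt\beta\,\bar q(1-\bar q))$, where $\bar q$ is its mean. Bound the binary relative entropy by $(q-\bar q)^2/(\bar q(1-\bar q))$ and apply Pinsker's inequality to $o$. Under the present conditioning, this gives $\mathsf I^\perp(v_j;\Pi_t)\lesssim\beta\,\mathsf I^\perp(o;\Pi_t)$. Summing over $t$,
$$\mathsf I^\perp(v_j;\Pi\mid Z)\le C\beta\,\mathsf I^\perp(x_j,y_j;\Pi\mid Z)=C\beta\big[\mathsf I^\perp(v_j;\Pi\mid Z)+\mathsf I^\perp(x_j,y_j;\Pi\mid v,Z_j)\big].$$

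Since $\beta$ is small, the first term on the right can be absorbed into the left. Given $v_j$, the true law of column $j$ is at least half of its law under $\mathbb P^\perp$. The comparison rule and independence given $v$ thus bound the last information by
$$2\,\mathsf I(x_j;\Pi\mid v,X_{<j},Y)+2\,\mathsf I(y_j;\Pi\mid v,X,Y_{>j}).$$
By the chain rule, these terms sum to at most $4B$. ∎

## C Proof of Theorem 1

Rescale so that $\sigma^\star=\sqrt{d_1d_2}$. Then $\|A^\star\|_\infty\lesssim1$ and $\sigma^2=1/s\ge1/2$.

**Step 1: independent copies.** Put $T'=2T+2$ and $p_0=p/T'$. Keep each observation with probability $(1-(1-p_0)^{T'})/p\le1$. Assign a kept observation to the $T'$ copies using independent $\mathrm{Bernoulli}(p_0)$ indicators, conditioned on not all vanishing.

In copy $t$, add the noise $\sigma\sqrt{T'}(g_t-\bar g)$, where $g_1,\dots,g_{T'}$ are fresh standard Gaussians with average $\bar g$. The copies are then independent instances of (1), with rate $p_0$ and noise variance $T'\sigma^2$. Fill the missing entries with zeros and divide by $p_0$. The resulting entries are independent and unbiased, with second moments at most
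$$\omega:=CT^2/(ps)\gtrsim d_1.$$

**Step 2: the iteration.** Condition on $P$, and let $D$ be its rank. Suppose that $\sigma_r(PA^\star)\ge\sigma^\star/2$. Let $\bar U$ be an orthonormal basis for the columns of $PA^\star$, and put $\lambda=\sigma_r^2(PA^\star)$. Each iteration computes
$$Y=(PA^\star)(PA^\star)^\top U+\Xi,$$
where $\Xi$ has conditional mean zero.

For fixed unit vectors $y,z$, the scalar $y^\top Yz=\sum_j(y^\top P\widehat A'_{:,j})(Z_{j,:}z)$ is a sum of independent products of independent factors. The two factors have second moments $O(\omega)$ and $O(\omega/\rho)$. Hence $\mathbb E(y^\top\Xi z)^2\lesssim d_2\omega^2/\rho$. By Markov's inequality, with probability $0.98$ every iteration satisfies
$$\|\Xi\|\le\varepsilon\lambda,\qquad\|\bar U^\top\Xi\|\le\frac{\varepsilon\lambda}{\sqrt D},\qquad\text{where }\ \varepsilon^2=\frac{CT^5\mathcal E^2D}{\rho\,d_1}.$$

Let $\theta_t$ be the largest principal angle between the $t$th iterate and $\bar U$. With probability $0.98$, we have $\cos\theta_0\ge c_1/\sqrt D$ for a constant $c_1\le1/2$. We may assume $\varepsilon\le c_1/8$, since otherwise an error bound of $O(\varepsilon)$ is trivial. While $\cos\theta_t\ge c_1/\sqrt D$,
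$$\tan\theta_{t+1}\le\frac{\varepsilon}{\cos\theta_t-\varepsilon/\sqrt D}\le2\varepsilon\sec\theta_t\le2\varepsilon+\tfrac14\tan\theta_t.$$
The condition persists, because $\sec\theta_{t+1}\le1+2\varepsilon\sec\theta_t\le\sqrt D/c_1$. Since $\varepsilon\gtrsim d^{-1/2}$, after $T\asymp\log d$ iterations we have
$$\sin^2\theta_T\lesssim\frac{\mathcal E^2D\log^5d}{\rho\,d_1}. \tag{16}$$

**Step 3: the local projections.** This option is needed only when $\mathcal E\sqrt m\log^6d$ is small. In that case $1/p\lesssim\sqrt{hd_2}$.

Restrict to the rows of one machine and put $E=\widehat A-A^\star$ and $E'=\widehat A'-A^\star$. Define
$$\zeta=\|EE'^\top\|+\|EV^\star\|^2+\|E'V^\star\|^2.$$
The matrix $\widehat A\widehat A'^\top$ is within $\zeta$ of $(\widehat AV^\star)(\widehat A'V^\star)^\top$, which has rank at most $r$. Consequently,
$$\|(I-P_l)(\widehat AV^\star)(\widehat A'V^\star)^\top(I-P_l)\|\le2\zeta.$$
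With $x=\|(I-P_l)A^\star_{I_l,:}\|$, expansion gives $x^2\le3\zeta+2x\sqrt\zeta$. Hence $x^2\le9\zeta$.

We have $\mathbb E\|EV^\star\|^2\le rh\omega$. For $EE'^\top$ we use the following inequality from [Tro16]. For independent centered square matrices $S_j$ of dimension at most $d$,
$$\mathbb E\Big\|\sum_jS_j\Big\|\lesssim\sqrt{\varsigma\log d}+\Big(\mathbb E\max_j\|S_j\|^2\Big)^{1/2}\log d,$$
where $\varsigma=\max\{\|\sum_j\mathbb ES_jS_j^\top\|,\|\sum_j\mathbb ES_j^\top S_j\|\}$.

Take $S_j=E_{:,j}E_{:,j}'^\top$. Then $\varsigma\le hd_2\omega^2$, while binomial and Gaussian tails give $\mathbb E\max_j\|E_{:,j}\|_2^2\lesssim\omega(h+1/p)\log^3d$. Thus $\mathbb E\zeta\lesssim\omega\sqrt{hd_2}\log^4d$. Summing over the machines and applying Markov's inequality, with probability $0.98$,
$$\|(I-P)A^\star\|^2/\sigma^{\star2}\lesssim\mathcal E\sqrt m\log^6d. \tag{17}$$
This verifies the hypothesis of Step 2, with $D\le rm$. The left side of (17) also bounds $\|\bar U\bar U^\top-U^\star U^{\star\top}\|^2$.

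**Step 4: resources.** We may assume $\mathcal E\le1$. With high probability all numbers are then bounded by $d^{O(1)}$. Rounding them to $O(\log d)$ bits perturbs $P$ and each $Y$ by at most $d^{-10}$, which the bounds above absorb.

In the distributed model, the machines first post bases for the $P_l$, if these are used. In each iteration they post the nonzero selected summands of $Z$ with their column indices, followed by $Y$. The expected total cost is $O((\rho N_m+d_1)\log^2d)$ bits. Choose $\rho=\min\{1,cB/(N_m\log^2d)\}$ and abort if the budget is exceeded, which has probability at most $0.02$. Applying (16) with $P=I$, or (16) and (17) with the local projections, proves (b).

In the streaming model, take $P=I$. Suppose first that $L\ge2T$. Divide the columns evenly into $L'=\lfloor L/(2T)\rfloor$ batches. For each batch, one pass accumulates the nonzero rows of $Z$ and a second adds their contribution to $Y$. Choose $\rho=\min\{1,cML'/(N_1\log d)\}$. By a Chernoff bound, every batch fits in memory with high probability.

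If instead $L<2T$ and $k\le1$, use one pass to store all observations in the columns selected in any iteration. For $\rho=\min\{1,cM/(NT\log d)\}$, they fit with probability $0.98$. In both cases, (16) proves (a). ∎
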